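# Exponential and Polynomial Conditioning of Regularized Shooting near Nondegenerate Bang-Singular Extremals

Claude

*Autonomous unpublished manuscript*

Bayen and Mairet solve the lower level of a bilevel problem by adding controlled vector fields of size $\varepsilon$ to the dynamics and applying a shooting method. We determine how accurate the initial costate must be. We consider smooth mono-input affine Mayer problems without terminal constraints. The optimal control is assumed to be unique and nondegenerate, with finitely many regular bang arcs and unsaturated first-order singular arcs. The Jacobian determinant of the shooting function then has modulus $\exp((\Lambda+o(1))/\sqrt\varepsilon)$, where $\Lambda$ is an explicit integral over the singular arcs. The same constant governs the exponentially small volume of the usable initial costates, and no fixed choice of the added fields removes this effect. Under the same hypotheses, we construct a smooth feedback with cost error $O(\varepsilon)$ for which the conditioning and the radius of convergence of Newton's method obey polynomial bounds. It requires a lower bound on a saturation margin, but neither the number nor the location of the arcs.

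**Keywords:** Bilevel optimization, optimal control, singular arcs, regularization, shooting method.

**2020 Mathematics Subject Classification:** 49M05, 49K40, 65L10, 34E15.

## 1. Introduction

Identifying the parameters of a model whose trajectories are supposed to be optimal leads to a bilevel problem. An optimal control problem (OCP) must then be solved for each parameter tried by the upper level. When this OCP is affine in a scalar control, its solutions typically combine bang and singular arcs. The classical shooting method [1, 12] needs the sequence of these arcs in advance. Bayen and Mairet [3] avoid this requirement through the regularization of Silva and Trélat [16], which makes the control a smooth function of the state and the costate. They note that shooting then calls for an accurate guess of the initial costate [3, Remark 3.3]. This paper asks how accurate that guess must be.

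Smoothing is a standard tool for bang-bang problems [4, 16], where almost everywhere convergence of the controls is known [16]. With singular arcs, it is often used only to detect the structure before passing to classical shooting [5, 8]. The classical method is well posed under second-order conditions [1], and stability of the structure is studied in [1, 7]. For linear-quadratic problems, a small control cost is known to create a fast time scale [13], and single shooting is known to be sensitive to fast growing modes [2]. These facts suggest a loss of conditioning. We know of no result that quantifies it for nonlinear problems with bounded controls, and of no smoothing with a proved polynomial bound in the presence of singular arcs.

We work near a unique optimal control $u^*$ with a finite regular structure, for which classical shooting is well posed (hypotheses (A1)–(A3) below). Our first result is that the shooting function $S_{\theta,\varepsilon}$ of [3] satisfies, at the optimal initial costate,

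$$\sqrt\varepsilon\,\log|\det DS_{\theta,\varepsilon}|\longrightarrow\Lambda=\int_{\text{singular arcs}}\sqrt{\frac bw}\,\big(1-u^{*2}\big)^{3/4}\,dt .$$

Here $b$ is the generalized Legendre–Clebsch coefficient, and $w$ measures the added fields against the costate. The initial costates whose trajectories stay in a thin tube around the optimal extremal fill a volume with exponent close to $-\Lambda$. We also obtain a trade-off between accuracy and conditioning that does not depend on the added fields. Along the way, we prove in this setting the uniqueness of the regularized solution for small $\varepsilon$, which is expected in [3, Section 5].

Our second result removes the exponential loss. We center the smoothing at the singular feedback and let the switching function enter through its cube. The cost error remains $O(\varepsilon)$, while the bounds on the conditioning and on Newton's radius become polynomial in $\varepsilon$. Centering a regularization at an estimate of the singular control is an old idea [10, 15]. The cube is what removes the fast time scale inside the arcs. The proofs borrow an $L^1$ estimate in the manner of Brezis and Strauss [6], Goh's transformation [9], and the barriers of Keller and Osserman [11, 14].

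Section 2 presents the hypotheses and the two regularizations. Section 3 proves a stability estimate common to both. Sections 4 and 5 contain the two main results and an example, and Section 6 discusses their scope.

## 2. The lower-level problem and its shooting functions

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Lebesgue norms on $[0,T]$. For a piecewise absolutely continuous $\zeta$, we set $\|\zeta\|:=\|\zeta\|_\infty+\|\dot\zeta\|_1$. The derivative of a function $\varphi$ along a vector field $X$ is $X\varphi$, and $[f,g]:=Dg\,f-Df\,g$. Positive constants $c,C$ may change from line to line. They depend neither on $(\theta,\varepsilon)$ nor on the trajectories considered.

The bilevel problem of [3] is

$$\underset{\theta\in\Theta}{\text{minimize}}\ J(x_\theta(t_1),\dots,x_\theta(t_N)),\tag{1}$$

where $\Theta\subset\mathbb R^m$ is compact and $x_\theta$ solves

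$$\text{minimize }\phi(x(T))\quad\text{s.t.}\quad\dot x=f_\theta(x)+u\,g_\theta(x),\quad x(0)=\xi\in\mathbb R^n,\quad|u|\le1.\tag{2}$$

The regularized OCP is

$$\text{minimize }\phi(x(T))\quad\text{s.t.}\quad\dot x=f_\theta(x)+u\,g_\theta(x)+\varepsilon\sum_{j=2}^nu_jg^j(x),\quad x(0)=\xi,\quad u^2+\sum_{j=2}^nu_j^2\le1.\tag{3}$$

The values of (2) and (3) are $V_0(\theta)$ and $V_\varepsilon(\theta)$. The following hypotheses are always in force.

**(H1)** The data $f,g,g^j,\phi$ are $C^\infty$ in $(\theta,x)\in\mathbb R^m\times\mathbb R^n$. The vector fields grow at most linearly in $x$, locally uniformly in $\theta$.

**(H2)** The vectors $g_\theta(x),g^2(x),\dots,g^n(x)$ span $\mathbb R^n$ for all $(\theta,x)$.

We usually omit $\theta$. For $z=(x,p)$, set

$$h:=p\cdot g,\qquad k:=p\cdot[f,g],\qquad a:=p\cdot[f,[f,g]],\qquad b:=p\cdot[g,[f,g]],$$

$$w:=\Big(\sum_{j=2}^n(p\cdot g^j)^2\Big)^{1/2},\qquad R:=p+\nabla\phi(x).$$

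Let $X_0$ and $X_1$ be the Hamiltonian vector fields of $p\cdot f$ and $h$. An *extremal* of (2) is a solution to

$$\dot z=X_0(z)+uX_1(z),\quad|u|\le1,\quad uh=|h|,\quad x(0)=\xi,\quad R(z(T))=0.\tag{4}$$

The differential equation gives $\dot h=k$ and $\dot k=a+bu$. We fix a parameter $\theta^*$ and make the following assumptions.

**(A1)** For $\theta=\theta^*$, problem (2) has a unique optimal control $u^*$. Its extremal is $z^*=(x^*,p^*)$.

**(A2)** The set $Z:=\{t\ ;\ h(z^*(t))=0\}$ has finitely many components and does not contain $0$. At its isolated points, $k\ne0$. On its other components, the *singular arcs*, $b>|a|$. If $T\in Z$, then $\nabla\phi\cdot g_\theta$ vanishes identically.

We denote by $\Sigma$ the union of the singular arcs and by $\nu$ their number. On $\Sigma$, one has $k=0$ and $u^*=-a/b\in(-1,1)$. The last clause of (A2) covers running costs independent of $u$ written in Mayer form, as in [3, Section 4.1].

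**Definition 2.1.** A *Jacobi field* is a solution to

$$\zeta(t)=\zeta(0)+\int_0^t(DX_0+u^*DX_1)(z^*)\,\zeta\,d\tau+\int_{[0,t]}X_1(z^*)\,d\mu,\tag{5}$$

where $\mu$ is a finite signed measure on $Z$, such that $Dh(z^*)\zeta=0$ on $\Sigma$ and $\mu(\{\tau\})=2\,Dh(z^*)\zeta/|k(z^*)|$ at every isolated point $\tau<T$ of $Z$. □

The function $Dh(z^*)\zeta$ is continuous, because $X_1h=0$.

**(A3)** Every Jacobi field with $\zeta(0)\in\{0\}\times\mathbb R^n$ and $DR(z^*(T))\zeta(T)=0$ vanishes on $[0,T)$.

**Remark 2.2.** Inside a singular arc, differentiating $Dh\,\zeta=0$ twice shows that $\mu$ has density $D(-a/b)\zeta$. An atom of $\mu$ at a jump of $u^*$ represents a displacement of that jump. Thus (A3) says that the classical shooting function has an injective derivative. Its unknowns are $p(0)$ and the jump times. Its equations are $R=0$ at $T$, $h=0$ at bang-bang switchings, and $h=k=0$ at entry times. Second-order conditions for such injectivity are given in [1]. □

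Let $\beta(s):=s/\sqrt{1+s^2}$. We study two smooth systems $\dot z=F_\varepsilon(z)$. The first is the state-adjoint system of (3), defined for $p\neq0$ (see [3, Proposition 3.2]):

$$F_\varepsilon\ \text{ is the Hamiltonian field of }\ H_\varepsilon:=p\cdot f+\sqrt{h^2+\varepsilon^2w^2},\qquad u=\frac h{\sqrt{h^2+\varepsilon^2w^2}}.\tag{R}$$

For the second, fix $b_0>0$ and a smooth $\chi_0$ equal to $0$ on $(-\infty,b_0/2]$ and to $1$ on $[b_0,\infty)$. The function

$$\psi:=-\chi_0(b-a)\,\chi_0(b+a)\,\frac a{\sqrt{b^2-a^2}},$$

extended by zero, is smooth, and $\beta(\psi)=-a/b$ wherever $b-|a|\ge b_0$. The *centered cubic* system is

$$F_\varepsilon:=X_0+U_\varepsilon X_1,\qquad U_\varepsilon:=\beta\big(\psi+(h/\varepsilon)^3\big).\tag{C}$$

Whenever (C) is considered, we also assume the following, which by (A2) holds for all small $b_0$.

**(A4)** One has $b-|a|>b_0$ on $\Sigma$.

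**Definition 2.3.** For either system, the *shot* from $p_0$ is the solution $z$ with $z(0)=(\xi,p_0)$. The *shooting function* is $S_{\theta,\varepsilon}(p_0):=R(z(T))$, and

$$G_{\theta,\varepsilon}(\delta):=\{p_0\ ;\ \|z-z^*\|_\infty<\delta\}.\qquad\square$$

Shots exist on $[0,T]$ by (H1). The function used in [3] is $|S_{\theta,\varepsilon}|^2$.

**Lemma 2.4.** *Assume* (A1)*, and let $(\theta_j,\varepsilon_j)\to(\theta^*,0)$ with $\varepsilon_j\ge0$. Let $x_j$ be admissible for* (3)*, with $\limsup\phi(x_j(T))\le V_0(\theta^*)$. Let $p_j$ solve its adjoint equation with $p_j(T)=-\nabla\phi(x_j(T))$. Then $(x_j,p_j)\to z^*$ uniformly. This applies in particular to optimal solutions.*

*Proof.* By Gronwall's lemma, the pairs $(x_j,p_j)$ are bounded and equi-Lipschitz. Along a subsequence, they converge uniformly and the controls converge weakly. Since the equations are affine in the control, the limit is an optimal trajectory of (2) with its costate. It equals $z^*$ by (A1). Optimal solutions satisfy the assumption, by comparison with the control $(u^*,0,\dots,0)$. □

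## 3. Stability of the regularized state-adjoint systems

Throughout this section, (A1)–(A3) hold. We first write (R) and (C) in a common form near $z^*(Z)$. There $w>0$, by (H2) and because $p^*$ does not vanish. Set $\omega:=w$ for (R) and $\omega:=1$ for (C), and let

$$\sigma:=h/\omega,\qquad s:=\sigma/\varepsilon.$$

Both systems read

$$\dot z=X_0+uX_1+P,\qquad\dot\sigma=\tilde k,\qquad\frac d{dt}\tilde k=\tilde a+\tilde b\,u,\tag{6}$$

with $u=\mathcal U(s,z)$. For (C), we have $\mathcal U=\beta(\psi+s^3)$, $P=0$ and $(\tilde k,\tilde a,\tilde b)=(k,a,b)$.

For (R), we have $\mathcal U=\beta(s)$. Let $r:=\sqrt{\sigma^2+\varepsilon^2}$, let $X_w$ be the Hamiltonian field of $w$, and set $\Gamma:=X_w\sigma$. Antisymmetry of the Poisson bracket gives $X_1\sigma=\sigma\Gamma$. Using $\dot r=u\dot\sigma$, we find

$$P=\frac{\varepsilon^2}rX_w,\qquad\tilde k=X_0\sigma+r\Gamma,$$

$$\tilde a=(X_0+P)X_0\sigma+r(X_0+P)\Gamma,\qquad\tilde b=X_1X_0\sigma+rX_1\Gamma+\Gamma\tilde k.$$

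Since $r$ and $\varepsilon^2/r$ are $1$-Lipschitz in $\sigma$, the functions $P,\tilde k,\tilde a,\tilde b$ are Lipschitz in $(\theta,z)$, uniformly in $\varepsilon\le1$. For both systems, as $\varepsilon\downarrow0$,

$$\tilde k\to k/\omega\ \text{ where }h=0,\qquad(\tilde a,\tilde b,X_1\tilde k)\to(a,b,b)/\omega\ \text{ where }h=k=0.$$

Moreover,

$$0\le\partial_s\mathcal U\le\frac C{1+s^2},\qquad\int_{\mathbb R}\partial_s\mathcal U\,ds=2,\qquad|\partial_{(\theta,z)}\mathcal U|\le C.\tag{7}$$

On $\{h\ne0\}$, the feedback tends to $\operatorname{sign}h$ and $F_\varepsilon\to X_0+(\operatorname{sign}h)X_1$, locally in $C^1$.

Surround the components of $Z$ by disjoint compact intervals that are neighborhoods of them in $[0,T]$. These intervals avoid $0$, and they contain $T$ only if the component does. We call them *switching intervals* or *singular intervals*, according to the component. We take them small enough that the following holds for $(\theta,\varepsilon,z)$ near $(\theta^*,0,z^*(t))$:

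- On switching intervals, $|\tilde k|\ge c$.
- On singular intervals, $\tilde b-|\tilde a|\ge c$, and $D\sigma$, $D\tilde k$ are uniformly linearly independent. For (C), also $\beta(\psi)=-a/b$.

The independence follows from $D\sigma\ne0$, $X_1\sigma=0$ and $X_1\tilde k\ge c$ on $\Sigma$.

If $T\notin Z$, set $\tilde R:=R$. If $T\in Z$, then $h=R\cdot g$ by (A2), and we set $\tilde R:=(\sigma,R\cdot g^2,\dots,R\cdot g^n)$. In both cases, near $z^*(T)$, $\tilde R$ is $R$ multiplied by a smooth invertible matrix. We write $\tilde S(p_0):=\tilde R(z(T))$.

**Definition 3.1.** A quadruple $(\theta,\varepsilon,e,z)$ is *$\delta$-close* if $e:[0,T]\to[-2,2]$ is measurable,

$$\dot z=F_\varepsilon(z)+e\,X_1(z),\qquad x(0)=\xi,$$

and $\varepsilon$, $|\theta-\theta^*|$, $\|e\|_1$, $\|z-z^*\|_\infty$ are at most $\delta$. For (R), we require $e=0$. For (C), we require $e\,h(z)\ge0$ a.e. on $\Sigma$. □

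Then (6) holds with $u=\mathcal U+e$. For (C), on singular intervals,

$$\varepsilon\ddot s=\Psi(s,z)+be,\qquad\Psi(s,z):=b\,\big(\beta(\psi+s^3)-\beta(\psi)\big).\tag{8}$$

**Lemma 3.2.** *Along any sequence of $\delta_j$-close quadruples with $\delta_j\to0$, the function $s$ converges locally uniformly inside each singular arc. The limit is $\beta^{-1}(u^*)$ for* (R) *and $0$ for* (C)*. In particular, $u\to u^*$ in $L^1$.*

*Proof.* Let $s^*$ be the claimed limit, let $\tau$ be interior to an arc, and let $\eta>0$. By (6) and (8), there are $\ell,c>0$ with the following property for large $j$: a.e. on $[\tau-\ell,\tau+\ell]\subset\Sigma$, the inequality $s>s^*(\tau)+\eta$ implies $\ddot\sigma\ge c$.

Suppose that this inequality holds at a point within $\ell/2$ of $\tau$. Moving from that point in a direction in which the derivative of $\sigma$ is nonnegative, the inequality persists. Hence $\sigma$ increases by at least $c\ell^2/8$. This is impossible, since $\sigma\to0$ uniformly on $\Sigma$. The lower bound is symmetric. The last assertion follows by dominated convergence. □

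**Proposition 3.3.** *There are $\delta_0,C>0$ with the following properties.*

(i) *If $(\theta,\varepsilon,e,z)$ and $(\theta',\varepsilon,e',z')$ are $\delta_0$-close, then*

$$\|z'-z\|\le C\Big(|\theta'-\theta|+\|e'-e\|_1+\varepsilon^{-1}\big|\tilde R_{\theta'}(z'(T))-\tilde R_\theta(z(T))\big|\Big).\tag{9}$$

(ii) *Let $(\theta,\varepsilon,0,z)$ be $\delta_0$-close. If $\zeta=(\zeta_x,\zeta_p)$ solves $\dot\zeta=DF_\varepsilon(z)\zeta$, except for finitely many jumps $d_i$, then*

$$\|\zeta\|\le C\varepsilon^{-1}\Big(|\zeta_x(0)|+\sum_i|d_i|+|D\tilde R(z(T))\zeta(T)|\Big).\tag{10}$$

*Proof.* Suppose that one assertion fails with $(\delta_0,C)=(1/j,j)$ for every large $j$. We omit the index $j$ and pass to subsequences freely.

In case (i), $\Delta$ denotes the difference between a primed and an unprimed quantity, divided by $\|z'-z\|$, and $\zeta:=\Delta z$. In case (ii), we normalize $\zeta$, put $z':=z$, and set $\Delta\varphi:=D\varphi(z)\zeta$ and $\Delta\theta=\Delta e=0$. With $E:=|\Delta\theta|+|\Delta e|$, we have in both cases

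$$\|\zeta\|=1,\qquad\|E\|_1\to0,\qquad|\zeta_x(0)|+\sum_i|d_i|+|\Delta\tilde R(T)|=o(\varepsilon).$$

Choose $\iota>0$ with $\iota=o(\varepsilon)$ such that the last sum is $o(\iota)$.

On the switching and singular intervals, set

$$Y:=\Delta\sigma,\qquad W:=\Delta\tilde k,\qquad s_\lambda:=(1-\lambda)s+\lambda s',\qquad\kappa:=\frac1\varepsilon\int_0^1\partial_s\mathcal U(s_\lambda,z)\,d\lambda.$$

Then $0\le\kappa\le C/\varepsilon$ and $|Y|+|W|\le C(|\zeta|+|\Delta\theta|)$. By (6) and (7), $\Delta u=\kappa Y+O(|\zeta|+E)$, and

$$\dot\zeta=\kappa YX_1+O(|\zeta|+E),\qquad\dot Y=W,\qquad\dot W=\tilde b\,\kappa Y+O(|\zeta|+E).\tag{11}$$

Outside these intervals, $\dot\zeta=O(|\zeta|+E)$.

*Step 1: $\|\zeta\|_1$ stays away from zero.* On a switching interval $I$, we have $|\dot s_\lambda|\ge c/\varepsilon$, so $\int_I\kappa\le C$ by (7). Gronwall's lemma, applied in both time directions, gives $\sup_I|\zeta|\le C\|\zeta\|_1+o(1)$. Hence

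$$\int_I\kappa|Y|\le C\|\zeta\|_1+o(1).\tag{12}$$

Now let $I$ be a singular interval, and put $\rho(y):=\beta(y/\iota)$. For smooth $\chi\ge0$,

$$\frac d{dt}\big(\chi W\rho(Y)\big)\ge\dot\chi\,W\rho(Y)+\chi\,\rho(Y)\dot W,\tag{13}$$

since the omitted term is $\chi\rho'(Y)W^2$. Take $\chi=1$ near the arc and $\chi=0$ at the endpoints of $I$ other than $T$. The jumps of $\chi W\rho(Y)$ have total size $O(\sum|d_i|/\iota)=o(1)$. If $T\in I$, the boundary term is $O(|Y(T)|/\iota)=o(1)$, because $Y(T)$ is a component of $\Delta\tilde R(T)$. Integrating (13) therefore gives

$$\int_I\chi\kappa Y\rho(Y)\le C\|\zeta\|_1+o(1).$$

Now $y\rho(y)\ge|y|-\iota$ and $\kappa\iota\to0$ uniformly. Also, $\kappa$ is bounded where $\chi\ne1$. So (12) holds on singular intervals too.

By (11), $\|\dot\zeta\|_1\le C\|\zeta\|_1+o(1)$. Since $\|\zeta\|_\infty\le\|\zeta\|_1/T+\|\dot\zeta\|_1+o(1)$, the claim follows.

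By Helly's theorem, $\zeta$ converges pointwise and in $L^1$ to some $\zeta^\infty$ with $\|\zeta^\infty\|_1>0$. The functions $Y$ are equi-Lipschitz up to jumps of total size $o(1)$, so they converge uniformly to a continuous $Y^\infty$.

*Step 2: $Y^\infty=0$ on $\Sigma$.* For (R), Lemma 3.2 gives $\kappa\ge c/\varepsilon$ on compact subsets of the interior of an arc. The claim then follows from (12).

For (C), we use (8) and $\Psi(0,\cdot)=0$ to refine (11):

$$\dot W=b\kappa Y+O\big((|s'|+|e'|)|\zeta|+E\big).$$

By Lemma 3.2, the remainder tends to zero in $L^1_{\rm loc}$ inside the arc. Integrate (13) with $\chi$ compactly supported there, noting that $W\rho(Y)$ is the derivative of $\sqrt{Y^2+\iota^2}$. In the limit, $\int\ddot\chi\,|Y^\infty|\ge0$. Thus $|Y^\infty|$ is convex on the arc, and it suffices to prove that it vanishes at both endpoints.

If $T$ is an endpoint, we already know that $Y(T)\to0$. Let $\tau<T$ be an endpoint, and let $\ell>0$ be small. At one end of $[\tau-\ell,\tau+\ell]$, we have $s_\lambda\to0$. At the other, $|s_\lambda|\to\infty$. In between, $\varepsilon|\dot s_\lambda|\le C\ell+o(1)$, because $k(z^*(\tau))=0$. Since $\partial_s\mathcal U\ge c$ for $1\le|s|\le2$,

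$$\liminf\int_{\tau-\ell}^{\tau+\ell}\kappa\ge c/\ell,$$

with $c$ independent of $\ell$. By (12), $\min_{|t-\tau|\le\ell}|Y^\infty(t)|\le C\ell$. Letting $\ell\downarrow0$ gives $Y^\infty(\tau)=0$.

*Step 3: the limit is a Jacobi field.* On the switching and singular intervals,

$$\dot\zeta=\Delta X_0+u\,\Delta X_1+(\Delta u)X_1(z')+\Delta P.$$

The term $\Delta P$ is bounded, tends to zero off $Z$, and is $O(|Y|+\varepsilon)$. By Step 2, it tends to zero in $L^1$.

By (12), $\Delta u\,dt$ converges weakly to a measure $\mu$. The $C^1$ convergence on $\{h\neq0\}$ shows that $\mu$ is carried by $Z$, and it also gives the limit equation outside the intervals. Since $u\to u^*$ in $L^1$, the function $\zeta^\infty$ satisfies (5) after modification on a countable subset of $(0,T)$. Furthermore, $\zeta_x^\infty(0)=0$ and $DR(z^*(T))\zeta^\infty(T)=0$.

The continuous function $Y^\infty-Dh(z^*)\zeta^\infty/\omega$ is a.e. $O(|h(z^*)|)$, so it vanishes on $Z$. In particular, $Dh(z^*)\zeta^\infty=0$ on $\Sigma$.

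Let $\tau<T$ be an isolated point of $Z$. Using $s_\lambda$ as the integration variable, (7) shows that $\kappa\,dt$ converges near $\tau$ to the Dirac mass at $\tau$ of weight $2\omega/|k|$. Hence $\mu(\{\tau\})=2\,Dh(z^*)\zeta^\infty/|k|$.

By (A3), $\zeta^\infty=0$ a.e. This contradicts Step 1. □

We next reduce the growth of the linearized flow to a scalar equation. Let $(\theta,\varepsilon,0,z)$ be $\delta_0$-close, and let $\Phi$ be the transition matrix of $\dot\zeta=DF_\varepsilon(z)\zeta$ from $t'$ to $t''\ge t'$. If $[t',t'']$ lies in a singular interval, define $y$ by

$$\ddot y=qy,\qquad y(t')=\dot y(t')=1,\qquad q:=\varepsilon^{-1}\tilde b\,\partial_s\mathcal U\ge0.\tag{14}$$

Note that $y\le(1+T)\dot y$.

**Lemma 3.4.** (i) *If $(t',t'')$ meets no singular interval, then $|\Phi|\le C$.*

(ii) *If $[t',t'']$ lies in a singular interval, then $|\Phi|\le C\dot y(t'')$.*

(iii) *There is $\ell_0>0$ such that, if also $t''-t'\le\ell_0$ in* (ii)*, then $|\Phi|\ge c\,\dot y(t'')$, and all singular values of $\Phi$ other than the largest are at most $C/\varepsilon$.*

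*Proof.* Equations (11) hold with $E=0$ and $\tilde b\kappa=q$. Assertion (i) follows from Gronwall's lemma, since $\int\kappa\le C$ on switching intervals.

On a singular interval, set $\hat\zeta:=\zeta-WX_1/\tilde b$. The vector $X_1/\tilde b$ is uniformly Lipschitz in time, and the terms in $\kappa Y$ cancel in the derivative of $\hat\zeta$. Thus

$$\dot Y=W,\qquad|\dot W-qY|+\Big|\frac d{dt}\hat\zeta\Big|\le C(|W|+|\hat\zeta|).\tag{15}$$

With $M:=|W|+|\hat\zeta|$, we get $\frac d{dt}|Y|\le M$ and $\dot M\le q|Y|+CM$. Comparison with (14) proves (ii).

For (iii), the independence of $D\sigma$ and $D\tilde k$ provides $\zeta(t')$ with $|\zeta(t')|\le C$ and $Y(t')=W(t')=1$. As long as $W>0$, we have $Y>0$, and $\varrho:=|\hat\zeta|/W$ satisfies $\dot\varrho\le C(1+\varrho)^2$. So $\varrho$ stays bounded for a time $\ell_0$, during which $\dot W\ge qY-CW$. Hence $W$ remains positive, and $W\ge c\,\dot y$ by comparison.

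Finally, consider the solutions with $Y(t'')=0$, which form a hyperplane, and normalize $|\zeta(t')|=1$. By (15), $\|Y\|_\infty\le\|W\|_1$ and $\|\hat\zeta\|_\infty\le C(1+\|W\|_1)$, with norms taken on $[t',t'']$. Integrating by parts and using $q\ge0$,

$$\int W^2=-Y(t')W(t')-\int Y\dot W\le C+C\|W\|_1^2\le C+C\ell_0\int W^2.$$

For small $\ell_0$, this bounds $\|W\|_1$, $Y$ and $\hat\zeta$. Since $q\le C/\varepsilon$, (15) gives $|\zeta(t'')|\le C/\varepsilon$. The min-max principle concludes the proof. □

## 4. Exponential conditioning of the regularized lower level

In this section, $S_{\theta,\varepsilon}$ and $G_{\theta,\varepsilon}$ refer to (R). Evaluating $b$ and $w$ along $z^*$, set

$$\lambda(t):=\sqrt{b/w}\,\big(1-u^*(t)^2\big)^{3/4}\ \text{ on }\Sigma,\qquad\lambda(t):=0\ \text{ elsewhere},\qquad\Lambda:=\int_0^T\lambda\,dt.$$

Thus $\Lambda>0$ exactly when there is a singular arc.

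**Theorem 4.1.** *Assume* (A1)–(A3).

(i) *For $(\theta,\varepsilon)$ near $(\theta^*,0)$ with $\varepsilon>0$, problem* (3) *has a unique solution. As $(\theta,\varepsilon)\to(\theta^*,0)$, its control $u$ converges to $u^*$ locally uniformly away from the endpoints of the components of $Z$.*

(ii) *Its initial costate $\pi_{\theta,\varepsilon}$ satisfies*

$$\lim_{(\theta,\varepsilon)\to(\theta^*,0)}\sqrt\varepsilon\,\log\big|\det DS_{\theta,\varepsilon}(\pi_{\theta,\varepsilon})\big|=\Lambda.$$

(iii) *One has*

$$\lim_{\delta\downarrow0}\ \limsup_{(\theta,\varepsilon)\to(\theta^*,0)}\Big|\sqrt\varepsilon\,\log\operatorname{vol}G_{\theta,\varepsilon}(\delta)+\Lambda\Big|=0.$$

*Proof.* *Step 1: uniqueness.* Optimal solutions exist by the compactness argument of Lemma 2.4. By that lemma and the maximum principle, they are shots converging to $z^*$, with $\tilde R(z(T))=0$. Estimate (9) gives uniqueness. Lemma 3.2 gives the convergence of the controls inside the singular arcs, and convergence off $Z$ is immediate.

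*Step 2: the determinant.* We prove that, along every sequence of $\delta_j$-close shots with $\delta_j\to0$,

$$\sqrt\varepsilon\,\log|\det D\tilde S(p_0)|\to\Lambda.\tag{16}$$

This implies (ii), since at a zero $D\tilde S$ and $DS$ differ by a uniformly invertible bounded factor.

Fix a subdivision $0=\tau_0<\dots<\tau_K=T$ whose pieces each fall under case (i) or case (iii) of Lemma 3.4. Let $\Phi_1,\dots,\Phi_K$ be their transition matrices. On $(\mathbb R^{2n})^K$, define

$$L(v_1,\dots,v_K):=\big((v_1)_x,\ v_2-\Phi_1v_1,\ \dots,\ v_K-\Phi_{K-1}v_{K-1},\ D\tilde R\,\Phi_Kv_K\big).$$

Block elimination gives $|\det L|=|\det D\tilde S|$. Let $Q$ be block diagonal with blocks $(\mathrm{Id}+\Phi_i^\top\Phi_i)^{1/2}$, so that $|Qv|^2=\sum_i(|v_i|^2+|\Phi_iv_i|^2)$. Clearly $|Lv|\le C|Qv|$, and (10) gives $|Qv|\le C\varepsilon^{-1}|Lv|$. Therefore

$$\log|\det D\tilde S|=\log\det Q+O(|\log\varepsilon|)=\sum_i\log\dot y_i(\tau_i)+O(|\log\varepsilon|).$$

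The second equality is Lemma 3.4. The sum runs over the pieces contained in singular intervals, and $y_i$ solves (14) on the $i$-th piece.

On such a piece, $v:=\sqrt\varepsilon\,\dot y_i/y_i$ satisfies

$$\sqrt\varepsilon\,\dot v=\varepsilon q-v^2,\qquad v(\tau_{i-1})=\sqrt\varepsilon,\qquad\varepsilon q=\tilde b\,(1-u^2)^{3/2}.$$

Hence $0<v\le C$. By Lemma 3.2, $\varepsilon q\to\lambda^2$ locally uniformly away from the endpoints of the arcs.

Let $t>\tau_{i-1}$ not be such an endpoint, and let $\eta>0$. On a fixed interval ending at $t$, eventually $|\varepsilon q-\lambda(t)^2|\le\eta$. There, whenever $|v^2-\lambda(t)^2|\ge2\eta$, the function $v$ moves towards $\lambda(t)$ with speed at least $\eta/\sqrt\varepsilon$. It follows that $v(t)\to\lambda(t)$. By dominated convergence,

$$\sqrt\varepsilon\,\log y_i(\tau_i)=\int_{\tau_{i-1}}^{\tau_i}v\,dt\longrightarrow\int_{\tau_{i-1}}^{\tau_i}\lambda\,dt.$$

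Since $cy_i\le\dot y_i\le Cy_i/\sqrt\varepsilon$, we obtain (16).

*Step 3: the volume.* Fix a small $\delta\le\delta_0$, and write $G:=G_{\theta,\varepsilon}(\delta)$. Take $(\theta,\varepsilon)$ close enough to $(\theta^*,0)$ for the optimal shot to be $\delta/2$-close. By (9) and (10), $\tilde S$ is a diffeomorphism from the bounded open set $G$ onto its image. This image contains $0$ and is uniformly bounded.

A shot from $\partial G$ is at distance at least $\delta/2$ from the optimal one. So $|\tilde S|\ge c\varepsilon\delta$ on $\partial G$, by (9). Thus $\tilde S(G)$ contains the ball of radius $c\varepsilon\delta$, and $c(\varepsilon\delta)^n\le\operatorname{vol}\tilde S(G)\le C$. The change of variables formula and (16) give (iii). □

If there is no competing extremal nearby, the same law holds for the sublevel sets of the function used in [3].

**Corollary 4.2.** *Assume* (A1)–(A3)*. Let $B\subset\mathbb R^n\setminus\{0\}$ be a compact neighborhood of $p^*(0)$ such that $z^*$ is the only extremal for $\theta^*$ with $p(0)\in B$. Then Theorem* 4.1(iii) *holds with $G_{\theta,\varepsilon}(\delta)$ replaced by $\{p_0\in B\ ;\ |S_{\theta,\varepsilon}(p_0)|<\delta\}$.*

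*Proof.* For small $\delta$, this set contains $G_{\theta,\varepsilon}(c\delta)$. Given $\delta'>0$, it is contained in $G_{\theta,\varepsilon}(\delta')$ when $(\theta,\varepsilon,\delta)$ is near $(\theta^*,0,0)$. Otherwise, since $uh\ge|h|-C\varepsilon$ along shots, a limit of shots would be a second solution to (4) with $p(0)\in B$. □

Enlarging the added fields decreases $\Lambda$, but it increases the error on the value. The two effects cannot be separated.

**Corollary 4.3.** *Assume* (A1)–(A3)*, and let $\theta=\theta^*$. Then*

$$V_0-V_\varepsilon=\varepsilon\int_\Sigma w\sqrt{1-u^{*2}}\,dt+o(\varepsilon).$$

*For every choice of $g^2,\dots,g^n$ satisfying* (H1)–(H2)*,*

$$\lim_{\varepsilon\downarrow0}\,(V_0-V_\varepsilon)\,\big(\log|\det DS_{\theta^*,\varepsilon}(\pi_{\theta^*,\varepsilon})|\big)^2\ \ge\ \Big(\int_\Sigma b^{1/3}(1-u^{*2})^{2/3}\,dt\Big)^3.$$

*Equality holds if and only if $w^3/(b\sqrt{1-u^{*2}})$ is constant on $\Sigma$.*

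*Proof.* By Proposition 3.3 and the implicit function theorem, the optimal shot is smooth in $\varepsilon$ for small $\varepsilon>0$. Differentiating the identity $p\cdot\dot x=H_\varepsilon(x,p)$ with respect to $\varepsilon$ gives

$$\frac d{dt}(p\cdot\partial_\varepsilon x)=(\partial_\varepsilon H_\varepsilon)(x,p)=w\sqrt{1-u^2}.$$

Hence $dV_\varepsilon/d\varepsilon=-\int_0^Tw\sqrt{1-u^2}\,dt$. The expansion follows from Theorem 4.1(i) and $V_\varepsilon\to V_0$.

The limit therefore equals $\Lambda^2\int_\Sigma w\sqrt{1-u^{*2}}\,dt$. Since $\lambda^2w\sqrt{1-u^{*2}}=b(1-u^{*2})^2$, Hölder's inequality and its equality case finish the proof. □

**Remark 4.4.** By homogeneity in $p$, one has $DS(\pi)\pi=p(T)$, so the smallest singular value of $DS(\pi)$ is bounded above. The condition number is thus at least $\exp((\Lambda+o(1))/(n\sqrt\varepsilon))$.

The theorem also constrains multiple shooting. If $K$ segments have transition matrices of norm at most a fixed $A>1$, then $|\det DS|\le CA^{nK}$. Hence $K\ge(\Lambda+o(1))/(n\sqrt\varepsilon\log A)$. Without singular arcs, $DS$ stays bounded, by Lemma 3.4(i). □

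## 5. A regularization with polynomial conditioning

From now on, $S_{\theta,\varepsilon}$ and $G_{\theta,\varepsilon}$ refer to (C). The state component of every shot is then admissible for the original problem (2).

**Theorem 5.1.** *Assume* (A1)–(A4)*, and let $\gamma>3$. There are $\delta,c,C>0$ such that the following holds for $(\theta,\varepsilon)$ near $(\theta^*,0)$ with $\varepsilon>0$.*

(i) *The function $S_{\theta,\varepsilon}$ has exactly one zero $\pi$ in $G_{\theta,\varepsilon}(\delta)$, and every other zero has a strictly larger cost. Problem* (2) *has a unique solution $(x_\theta,u_\theta)$. The trajectory $x$ and the control $u$ of the shot from $\pi$ satisfy*

$$\|x-x_\theta\|_\infty+\|u-u_\theta\|_1\le C\sqrt\varepsilon,\qquad0\le\phi(x(T))-V_0(\theta)\le C\varepsilon.$$

(ii) *One has $|DS_{\theta,\varepsilon}|\le C\varepsilon^{-\gamma\nu}$ on $G_{\theta,\varepsilon}(\delta)$, and $|DS_{\theta,\varepsilon}(\pi)^{-1}|\le C/\varepsilon$. The set $G_{\theta,\varepsilon}(\delta)$ contains the ball of center $\pi$ and radius $c\,\varepsilon^{\gamma\nu}$.*

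(iii) *Newton's method for $S_{\theta,\varepsilon}$ converges quadratically to $\pi$ from every $p_0$ with $|p_0-\pi|\le c\,\varepsilon^{3\gamma\nu+3}$.*

*Proof.* *Step 1: extremals almost solve* (C). Let $(z,u)$ be an extremal of (2) with $|\theta-\theta^*|\le\delta_0$ and $\|z-z^*\|_\infty\le\delta_0$. Put $e:=u-U_\varepsilon(z)$. Then $eh\ge0$, and $|e|\le C/(1+s^2)$ where $h\ne0$. Almost everywhere on $\{h=0\}$, we have $k=0$ and $a+bu=0$, hence $e=0$.

On a singular interval, $|h|$ has second derivative at least $b-|a|\ge c$ wherever it is nonzero. It is therefore convex, and $|h|\ge cd^2/2$, where $d$ is the distance to its set of minimizers. This set is either a point or the zero set of $h$ in the interval. So the interval contributes at most

$$C\int_0^\infty\frac{dt}{1+t^4/\varepsilon^2}\le C\sqrt\varepsilon$$

to $\|e\|_1$. Elsewhere, $|\dot s|\ge c/\varepsilon$ or $|s|\ge c/\varepsilon$, and the contribution is $O(\varepsilon)$. Thus

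$$\|e\|_1\le C\sqrt\varepsilon,\tag{17}$$

and $(\theta,\varepsilon,e,z)$ is $\delta_0$-close for small $\varepsilon$.

*Step 2: existence of the zero.* Let $e^*$ be the function of Step 1 for $z^*$. It vanishes on $\Sigma$. For $\alpha\in[0,1]$, we seek a $\delta_0$-close quadruple

$$\big(\theta^*+\alpha(\theta-\theta^*),\ \varepsilon,\ (1-\alpha)e^*,\ z\big)\quad\text{with}\quad\tilde R(z(T))=0.$$

For $\alpha=0$, take $z^*$. By (9) and (17), every solution satisfies

$$\|z-z^*\|\le C(|\theta-\theta^*|+\sqrt\varepsilon)<\delta_0/2.$$

The set of $\alpha$ admitting a solution is closed, by compactness. It is open by the implicit function theorem, since (9) forces the derivative of $p_0\mapsto\tilde R(z(T))$ to be injective. So a solution $z_{\theta,\varepsilon}$ exists for $\alpha=1$, and it is unique by (9). Its initial costate is $\pi$.

*Step 3: error estimates.* By Lemma 2.4, Step 1 applies to every optimal extremal $z_\theta$ when $\theta$ is near $\theta^*$. Then (9) and (17) give $\|z_{\theta,\varepsilon}-z_\theta\|\le C\sqrt\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $z_\theta$ is unique. As $g$ does not vanish, the state equation also gives $\|u-u_\theta\|_1\le C\sqrt\varepsilon$.

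The gradient of the cost with respect to the control is $-h$. By Gronwall's lemma, it is Lipschitz from $L^1$ to $L^\infty$ on admissible controls. Expanding the cost at $u$, with $h$ evaluated along $z_{\theta,\varepsilon}$,

$$\phi(x(T))-V_0(\theta)\le\int_0^Th\,(u_\theta-u)\,dt+C\|u-u_\theta\|_1^2\le C\varepsilon,$$

because $h(u_\theta-u)\le|h|-hU_\varepsilon\le C\varepsilon|s|/(1+s^2)$.

By Lemma 2.4, any zero of no greater cost gives a $\delta_0$-close shot, once $(\theta,\varepsilon)$ is near $(\theta^*,0)$. It then equals $\pi$. This proves (i) for any fixed $\delta\le\delta_0$.

*Step 4: a bound on $q$.* Consider a $\delta$-close shot and a singular interval $[\tau_0,\tau_3]$. By (8), $\varepsilon\ddot s=\Psi(s,z)$ and $\varepsilon q=\partial_s\Psi(s,z)$. Since $\Psi$ has the sign of $s$, the function $|s|$ is convex.

Choose $\eta\in(0,1)$ with $6(1+\eta)/(1-\eta)<\gamma(\gamma-1)$. Along the shot, $m(t):=b\,\beta'(\psi)$ is uniformly Lipschitz and at least $c$. So there are $s_0,\ell>0$ such that, for $0<|s|\le s_0$ and $|\tau-t|\le\ell$,

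$$\Psi(s,z(\tau))/s^3\ge(1-\eta)m(t),\qquad\partial_s\Psi(s,z(t))\le3(1+\eta)m(t)s^2.$$

We take $\ell$ at most a quarter of the length of the arc. By convexity, $\{|s|\le s_0\}$ is an interval $[\tau_1,\tau_2]$. By Lemma 3.2, its length is at least $2\ell$ if $\delta$ is small. Let $d$ be the distance to $\{\tau_1,\tau_2\}$.

Fix $t\in(\tau_1,\tau_2)$, and write $(t',t''):=(\tau_1,\tau_2)\cap(t-\ell,t+\ell)$. The barrier

$$\bar s(\tau):=\sqrt{\frac{2\varepsilon}{(1-\eta)m(t)}}\ \Big(\frac1{\tau-t'}+\frac1{t''-\tau}\Big)$$

blows up at both ends and satisfies $\varepsilon\ddot{\bar s}\le(1-\eta)m(t)\bar s^3$. At a positive maximum of $\pm s-\bar s$, the second derivative would be positive. Hence $|s|\le\bar s$, and

$$q(t)\le6\,\frac{1+\eta}{1-\eta}\Big(\frac1{d(t)}+\frac2\ell\Big)^2.$$

Consequently, for a fixed $\ell'\in(0,\ell)$, we have on $(\tau_1,\tau_2)$

$$q\le\gamma(\gamma-1)/d^2\ \text{ if }d\le\ell',\qquad q\le C\ \text{ if }d\ge\ell'.\tag{18}$$

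Outside $[\tau_1,\tau_2]$, we have $|\Psi|\ge c$. Hence $|s|\ge cd^2/\varepsilon$ and $q\le C\varepsilon^{-1}(1+d^4/\varepsilon^2)^{-1}$, by (7). Put $\tau_1':=\tau_1+\sqrt\varepsilon$ and $\tau_2':=\tau_2-\sqrt\varepsilon$. Since $q\le C/\varepsilon$ everywhere, the integrals over $[\tau_0,\tau_1']\cup[\tau_2',\tau_3]$ satisfy

$$\int q\le C/\sqrt\varepsilon,\qquad\int(d+\sqrt\varepsilon)\,q\le C.\tag{19}$$

*Step 5: growth of the linearized flow.* Let $y$ solve (14) from $\tau_0$. We follow it across the interval.

- On $[\tau_0,\tau_1']$, we have $y(t)\le C+\int_{\tau_0}^t(\tau_1'-\tau)\,qy\,d\tau$. Gronwall's lemma and (19) give $y\le C$ and $\dot y\le C/\sqrt\varepsilon$.
- On $[\tau_1',\tau_1+\ell']$, the function $C((t-\tau_1)/\sqrt\varepsilon)^\gamma$ is a supersolution, by (18). Since $q$ is then bounded until $\tau_2-\ell'$, we get $y+\dot y\le C\varepsilon^{-\gamma/2}$ up to that time.
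- On $[\tau_2-\ell',\tau_2']$, the function $C\varepsilon^{-\gamma/2}(\tau_2-t)^{1-\gamma}$ is a supersolution. So $y(\tau_2')\le C\varepsilon^{1/2-\gamma}$ and $\dot y(\tau_2')\le C\varepsilon^{-\gamma}$.
- On $[\tau_2',\tau_3]$, we have $\ddot y\le q\,y(\tau_2')+q\,(t-\tau_2')\,\dot y$. Gronwall's lemma and (19) give $\dot y\le C\varepsilon^{-\gamma}$.

Solutions to (14) started later are smaller, as are their derivatives. By Lemma 3.4, every forward transition matrix along a $\delta$-close shot therefore has norm at most $C\varepsilon^{-\gamma\nu}$.

This bounds $DS_{\theta,\varepsilon}$, and (10) bounds its inverse at $\pi$. We may assume that $\|z_{\theta,\varepsilon}-z^*\|_\infty<\delta/2$. A segment issued from $\pi$ then cannot leave $G_{\theta,\varepsilon}(\delta)$ within distance $c\,\varepsilon^{\gamma\nu}$. This proves (ii).

Finally, $|D^2F_\varepsilon|\le C\varepsilon^{-2}$. Variation of constants in the second variational equation gives $|D^2S_{\theta,\varepsilon}|\le C\varepsilon^{-3\gamma\nu-2}$ on the ball of (ii). Newton's method converges quadratically on any smaller concentric ball of radius at most $(2\,|DS(\pi)^{-1}|\sup|D^2S|)^{-1}$, which gives (iii). □

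**Corollary 5.2.** *Assume that* (A1)–(A4) *hold at every point of $\Theta$, and that $J$ is locally Lipschitz. For small $\varepsilon$, replace $x_\theta$ in* (1) *by the trajectory associated with the least-cost zero of $S_{\theta,\varepsilon}$. The upper-level objective then changes by at most $C\sqrt\varepsilon$, uniformly on $\Theta$. In particular, minimizers of the modified problem are $2C\sqrt\varepsilon$-optimal for* (1).

*Proof.* Cover $\Theta$ by finitely many of the neighborhoods given by Theorem 5.1(i). □

**Remark 5.3.** By (9), $\pi$ is Lipschitz in $\theta$ near $\theta^*$, uniformly in $\varepsilon$. So if the upper level changes $\theta$ by at most $c\,\varepsilon^{3\gamma\nu+3}$, the previous zero is a valid starting point for Newton's method. □

### 5.1. Illustration on a problem with one singular arc

Let $T>1$, and minimize $x_2(T)$ subject to

$$\dot x_1=u,\qquad\dot x_2=x_1^2/2,\qquad x(0)=(1,0),\qquad|u|\le1.$$

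Take $g^2:=(0,1)$. The drift can be truncated outside the reachable set to satisfy (H1).

The unique optimal control is $-1$ on $[0,1]$ and $0$ on $[1,T]$. Along it, $p_2=-1$, $h=-(1-t)_+^2/2$, $a=0$ and $b=w=1$. So (A2) holds, and (A4) holds for $b_0<1$.

To check (A3), write the Jacobi field as $(\delta x,\delta p)$. The terminal condition gives $\delta p_2=0$, so the derivative of $\delta p_1$ is $\delta x_1$. On $[0,1)$, we have $\delta x_1=0$. On $[1,T]$, we have $\delta p_1=0$. Hence $\delta p_1$, $\delta x_1$ and then $\delta x_2$ vanish on $[0,T)$.

Theorem 4.1 gives $\Lambda=T-1$, and equality holds in Corollary 4.3. For $T=3$ and $\varepsilon=10^{-3}$, the leading factor $e^{\Lambda/\sqrt\varepsilon}$ exceeds $10^{27}$. With $p_2=-1$, the two feedbacks are

$$u=\beta(p_1/\varepsilon)\ \text{ for (R)},\qquad u=\beta\big((p_1/\varepsilon)^3\big)\ \text{ for (C)}.$$

For the second, the Jacobian of the shooting function is $O(\varepsilon^{-\gamma})$ for every $\gamma>3$.

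## 6. Concluding remarks

Under (A1)–(A3), the regularized lower level of [3] has a unique solution for small $\varepsilon$ and $\theta$ near $\theta^*$. With a singular arc, single shooting for this solution requires a number of correct digits of order $\varepsilon^{-1/2}$. With the centered cubic feedback, $O(\log(1/\varepsilon))$ digits suffice. This feedback regularizes the state-adjoint system rather than the OCP, and it requires the brackets defining $a$ and $b$.

The results are local and asymptotic. We do not claim that the polynomial exponents are optimal, and we have not verified (A1)–(A3) for the microalgae model of [3]. Terminal constraints, several inputs, and singular arcs of higher order are not covered. For the last of these, $b$ vanishes and chattering may occur, so a different scale should be expected.

## References

[1] M. S. Aronna, J. F. Bonnans, P. Martinon: *A shooting algorithm for optimal control problems with singular arcs*, J. Optim. Theory Appl. 158 (2013) 419–459.

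[2] U. M. Ascher, R. M. M. Mattheij, R. D. Russell: *Numerical Solution of Boundary Value Problems for Ordinary Differential Equations*, SIAM, Philadelphia (1995).

[3] T. Bayen, F. Mairet: *Approximation of bilevel optimization problems involving an optimal control problem at the lower level*, J. Convex Analysis 33/3&4 (2026) 597–614.

[4] R. Bertrand, R. Epenoy: *New smoothing techniques for solving bang-bang optimal control problems – numerical results and statistical interpretation*, Optimal Control Appl. Methods 23 (2002) 171–197.

[5] J. F. Bonnans, P. Martinon, E. Trélat: *Singular arcs in the generalized Goddard's problem*, J. Optim. Theory Appl. 139 (2008) 439–461.

[6] H. Brezis, W. A. Strauss: *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan 25 (1973) 565–590.

[7] U. Felgenhauer: *Structural stability investigation of bang-singular-bang optimal controls*, J. Optim. Theory Appl. 152 (2012) 605–631.

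[8] J. Gergaud, P. Martinon: *An application of PL continuation methods to singular arcs problems*, Lecture Notes in Economics and Mathematical Systems Vol. 563, Springer, Berlin (2006) 163–186.

[9] B. S. Goh: *The second variation for the singular Bolza problem*, SIAM J. Control 4 (1966) 309–325.

[10] D. H. Jacobson, S. B. Gershwin, M. M. Lele: *Computation of optimal singular controls*, IEEE Trans. Autom. Control 15 (1970) 67–73.

[11] J. B. Keller: *On solutions of $\Delta u=f(u)$*, Comm. Pure Appl. Math. 10 (1957) 503–510.

[12] H. Maurer: *Numerical solution of singular control problems using multiple shooting techniques*, J. Optim. Theory Appl. 18 (1976) 235–257.

[13] R. E. O'Malley, A. Jameson: *Singular perturbations and singular arcs – Part I*, IEEE Trans. Autom. Control 20 (1975) 218–226.

[14] R. Osserman: *On the inequality $\Delta u\ge f(u)$*, Pacific J. Math. 7 (1957) 1641–1647.

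[15] E. R. Pager, A. V. Rao: *Method for solving bang-bang and singular optimal control problems using adaptive Radau collocation*, arXiv:2104.12247 (2021).

[16] C. Silva, E. Trélat: *Smooth regularization of bang-bang optimal control problems*, IEEE Trans. Autom. Control 55/11 (2010) 2488–2499.
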